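# Implementing a conditional distribution takes $n-\Theta(\log n)$ hidden states in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unobserved states a continuous-time Markov process needs in order to implement a conditional distribution $P(Y|X)$ on $n$ observed states. The question comes from the thermodynamics of computation, where the worst case was known to lie between $1$ and $n-1$. We show that it is $n-\Theta(\log n)$. If an error $\varepsilon\le 1/4$ in total variation is tolerated, it is $(1-2\varepsilon+o(1))n$. The proofs follow the conditionals of $Y$, given the current state, as they move through the probability simplex. We also show that a quantum master equation implements every conditional to arbitrary precision with no hidden state at all.

## 1 Introduction

A device that turns an input $X$ into a random output $Y$ is commonly modeled by a master equation, that is, a Markov process in continuous time whose rates may be changed from outside. Suppose $X$ and $Y$ both take $n$ values. Either (A) some master equation on these $n$ states generates $P(Y|X)$, at least in a limit, or (B) the process has to visit additional, hidden states on its way. Case (B) already occurs for the bit flip: its determinant is $-1$, whereas solutions of master equations have positive determinant [Goodman, 1970].

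Owen et al. [2019] posed the problem of finding the least number of hidden states. They solved it for deterministic maps, which need at most one. For general conditionals they proved the upper bound $r-1$, where $r\le n$ is the nonnegative rank. Later work treats the trade-off between hidden states and time steps for deterministic maps [Wolpert et al., 2019], and the savings offered by quantum dynamics [Korzekwa and Lostaglio, 2021]. When the number of steps is unrestricted, we know of no earlier example that needs even two hidden states.

Let $H(n)$ be the worst-case number of hidden states, and $H_\varepsilon(n)$ the same number when each $P(Y|x)$ may be missed by $\varepsilon$ in total variation. We prove
$$n-C\log n\;\le\; H(n)\;\le\; n-\lfloor\log_2 n\rfloor \tag{1}$$
for $n\ge2$ and an absolute constant $C$, and
$$H_\varepsilon(n)=(1-2\varepsilon+o(1))\,n\qquad\text{for } 0\le\varepsilon\le 1/4. \tag{2}$$
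A noisy operation can thus force the state space to almost double. For quantum master equations we show that the corresponding number is always zero.

Our tool comes from causal inference. Janzing et al. [2011] call a conditional *pairwise pure* if no segment joining two of the distributions $P(Y|x)$ can be prolonged within the simplex. For finite range, they show that this means that the supports form an antichain. They use purity to exclude intermediate variables of low range, and they reconstruct a latent variable by prolonging a segment up to the boundary. They do not consider dynamics. In our setting, prolonging a segment turns out to be a step that a master equation can perform, and this gives the upper bound in (1). The lower bounds use conditionals that are pure in a quantitative sense, with the state of the process at a suitable time as the intermediate variable.

We also borrow three standard ideas. Nonnegative rank-one terms are supported on rectangles [Yannakakis, 1991]. Generic weights of very different magnitudes lead to forests, as in tropical convexity [Develin and Sturmfels, 2004]. Space lower bounds come from a bottleneck in a sequence of local moves, as in the reconfiguration of independent sets [Lokshtanov and Mouawad, 2018].

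Section 2 fixes the model. Sections 3 and 4 prove the two inequalities in (1), and Section 5 proves (2). Section 6 treats quantum dynamics, and Section 7 lists what remains open.

## 2 The model: hidden states as intermediate variables

Let $\mathcal X=\{1,\dots,n\}$ be the common range of $X$ and $Y$, and let $\mathcal Z\supseteq\mathcal X$ be a set of $N$ states. We write conditionals as row-stochastic matrices. A master equation has the form $\dot T(t)=T(t)Q(t)$ with $T(0)=I$, where $Q$ is integrable and each $Q(t)$ has nonnegative off-diagonal entries and zero row sums. Let $\mathcal T_N$ be the closure of the set of all resulting matrices $T(1)$.

**Definition 1 (number of hidden states)**
*For a conditional $P$ on $\mathcal X$, let $h_\varepsilon(P)$ be the least $m$ such that some $T\in\mathcal T_{n+m}$ satisfies*
$$d_{TV}\big(T(\cdot|x),P(\cdot|x)\big)\le\varepsilon\quad\text{for all }x\in\mathcal X.$$
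*Here $P(\cdot|x)$ is extended by zero to $\mathcal Z$. We set $H_\varepsilon(n):=\max_P h_\varepsilon(P)$, $h:=h_0$ and $H:=H_0$.*

For $\varepsilon=0$ this is limit-embeddability with hidden states in the sense of Owen et al. [2019].

A *transfer* from $z$ to $z'$ with parameter $\lambda\in[0,1]$ is the stochastic matrix that sends $z$ to $z'$ with probability $\lambda$ and otherwise changes nothing. The next fact is classical [Johansen, 1973].

**Lemma 1 (transfers)**
*$\mathcal T_N$ is the closure of the set of finite products of transfers.*

Proof: The transfers with $\lambda<1$ are exactly the exponentials of rate matrices with at most one nonzero off-diagonal entry. Hence all products of transfers lie in $\mathcal T_N$. Conversely, $T(1)$ depends continuously on $Q\in L^1$, so it suffices to consider piecewise constant $Q$. The Lie–Trotter formula approximates the exponential of each piece by products of transfers. $\square$

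A product $T=T_1\cdots T_\ell$ of transfers defines a Markov chain $X=Z_0\to Z_1\to\dots\to Z_\ell=Y$. We put $a_t:=T_1\cdots T_t$ and $b_t:=T_{t+1}\cdots T_\ell$. The *share* of the state $z$ at time $t$ is
$$M_{t,z}(x,y):=a_t(z|x)\,b_t(y|z).$$

**Lemma 2 (concatenation)**
*For every $t$, the shares are nonnegative matrices of rank at most one whose sum is $T$. From time $t-1$ to time $t$, at most one of the distributions $b_t(\cdot|z)$ and at most two of the shares change.*

Proof: The first statement is $T=a_tb_t$. Let $T_t$ be a transfer from $z$ to $z'$. Then $a_t=a_{t-1}T_t$ differs from $a_{t-1}$ only in columns $z$ and $z'$, and $b_{t-1}=T_tb_t$ differs from $b_t$ only in row $z$. $\square$

## 3 Saving hidden states: extension to pure conditionals

We build a product of transfers from left to right. Let $a$ be the product so far. We keep a set $O\subseteq\mathcal Z$ of *occupied* states, which contains the support of $a(\cdot|x)$ for every $x\in\mathcal X$. Each $z\in O$ carries a distribution $B_z$ on $\mathcal X$, its *plan*, which says where its mass is to end up. The *planned conditional* is
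$$x\mapsto\sum_{z\in O}a(z|x)B_z .$$
Initially $O=\mathcal X$ and $B_x=P(\cdot|x)$, so the planned conditional is $P$.

Whenever the plans fail to be pairwise pure, we can make progress:

**Lemma 3 (extension to the boundary)**
*Let $z\ne z'$ be occupied and $\operatorname{supp}B_{z'}\subseteq\operatorname{supp}B_z$. After one transfer, we can either remove $z$ from $O$ or replace $B_z$ by a plan with strictly smaller support. The other plans and the planned conditional stay the same.*

Proof: Transfer from $z$ to $z'$ with
$$\lambda:=\min_{y\in\operatorname{supp}B_{z'}}\frac{B_z(y)}{B_{z'}(y)}\in(0,1].$$
If $\lambda=1$, then $B_z=B_{z'}$ and $z$ is emptied. Otherwise give $z$ the plan $\tilde B:=(B_z-\lambda B_{z'})/(1-\lambda)$. This is a distribution, and it vanishes outside $\operatorname{supp}B_z$ and at the minimizing $y$. The planned conditional is preserved because $B_z=(1-\lambda)\tilde B+\lambda B_{z'}$. $\square$

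The parameter $\lambda$ is the quotient of densities by which Janzing et al. [2011, Lemma 1] characterize purity. The new plan is the point where the ray from $B_{z'}$ through $B_z$ leaves the simplex.

To *open* an output $y$, we add an unoccupied state to $O$, give it the plan $\delta_y$, and call it the *sink* of $y$. Occupied states that are not sinks are called *sources*. We then apply Lemma 3, with $z'$ the new sink, to each source whose plan gives positive mass to $y$. In this way the plans of the sources are always supported on the unopened outputs.

**Lemma 4 (finishing)**
*If $N\ge n+1$ and all outputs have been opened, further transfers produce the planned conditional exactly.*

Proof: No source is left, so only the $n$ sinks are occupied. A transfer with $\lambda=1$ moves a sink to any unoccupied state. For $y=1,\dots,n$, if the sink of $y$ is not at state $y$, we first vacate state $y$ if necessary and then move the sink there. $\square$

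**Theorem 1 (upper bound)**
*If $v\ge1$ and $\binom{v}{\lfloor v/2\rfloor}+v\le n$, then $h(P)\le n-v$ for every $P$. In particular, $H(n)\le n-\lfloor\log_2n\rfloor$ for $n\ge2$.*

Proof: Let $N=2n-v\ge n+1$. First open $n-v$ outputs. Then apply Lemma 3 to pairs of sources for as long as possible. This terminates because the total size of their supports decreases.

The plans of the remaining sources are pairwise pure: their supports are distinct and form an antichain of subsets of the $v$ unopened outputs. By the theorem of Sperner [1928], there are at most $\binom{v}{\lfloor v/2\rfloor}\le n-v$ of them. This leaves room for all $n$ sinks. Open the remaining outputs and apply Lemma 4.

For the last statement, note that $\binom{v}{\lfloor v/2\rfloor}$ and $v$ are both at most $2^{v-1}$. $\square$

## 4 Forcing hidden states: conditionals with small overlaps

Purity alone does not force many hidden states, since permutations are pure and need at most one. We need supports that are large and evenly spread but overlap little.

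We view a set $E\subseteq\mathcal X\times\mathcal X$ both as a $0/1$ matrix and as a bipartite graph between rows (inputs) and columns (outputs). Throughout this section $n$ is large and
$$k:=\lceil2^{17}\ln n\rceil,\qquad s:=256k,\qquad g:=n-s-2k .$$

**Lemma 5 (random supports)**
*For all large $n$ there is a set $E$ with the following properties.*

*(i) Every row contains at least $k$ ones.*

*(ii) In every $k\times k$ submatrix, the fraction of ones lies between $1/32$ and $3/32$.*

*(iii) Take any $k$ disjoint pairs of rows and any $k$ columns. For fewer than $k^2/128$ of the $k^2$ combinations of a pair and a column do both rows have a one in that column. The same holds with rows and columns exchanged.*

Proof: Let the entries be independent, each equal to one with probability $1/16$. Property (i) fails with probability $ne^{-\Omega(n)}$. Properties (ii) and (iii) exclude at most $2n^{2k}+2n^{3k}$ events. In each of them, an average of $k^2$ independent indicators deviates from its mean by at least $1/256$ in a given direction. By Hoeffding's inequality, each has probability at most $\exp(-k^2/2^{15})\le n^{-4k}$. A union bound completes the proof. $\square$

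Fix such an $E$. For $F\subseteq E$, let $R(F)$ and $C(F)$ be the sets of rows and columns that $F$ meets. We call $F$ a *piece* if it is a forest and $R(F)\times C(F)\subseteq E$. By (ii), every piece has fewer than $k$ rows or fewer than $k$ columns.

The $n$ rows of $E$ are pieces that cover $E$, and so are the $n$ columns. The next lemma shows that a cover cannot save much on both kinds at once.

**Lemma 6 (no balanced cover)**
*Let $\mathcal A$ be a family of at most $g$ pieces with fewer than $k$ rows each. Let $\mathcal B$ be a family of at most $g$ pieces with fewer than $k$ columns each. Then $\mathcal A\cup\mathcal B$ does not cover $E$.*

Proof: Let $\mathcal K$ be the set of distributions on $\mathcal X$ whose probabilities are all at most $1/s$. Since $s\ge k$, every element of $\mathcal K$ is a mixture of uniform distributions on sets of size $k$. Let $A$ and $B$ be the $0/1$ matrices of the unions of the two families. We first show:
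$$\text{for every }\nu\in\mathcal K\text{ there is }\mu\in\mathcal K\text{ with }\mu^\top A\nu\le 3/256. \tag{3}$$

Call two distinct rows *close* if the columns in which both have a one have $\nu$-measure at least $1/128$. By (iii) and the mixture representation of $\nu$, there are no $k$ disjoint close pairs. The rows in a maximal family of disjoint close pairs therefore form a set $W$, with $|W|<2k$, that meets every close pair.

Call $F\in\mathcal A$ *heavy* if $\nu(C(F))\ge1/128$, and *light* otherwise. Let $l$ be the number of light pieces. Any two rows of a heavy piece are close, so a heavy piece has at most one row outside $W$. Let $R$ consist of the rows that belong neither to $W$ nor to a heavy piece. Then
$$|R|\ge n-2k-(g-l)=s+l,$$
so the uniform distribution $\mu$ on $R$ lies in $\mathcal K$.

Heavy pieces contribute nothing to $\mu^\top A\nu$. A light piece $F$ is a forest, so $|F|-|C(F)|\le|R(F)|<k$. Therefore
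$$\sum_{(x,y)\in F}\nu(y)=\nu(C(F))+\sum_{y\in C(F)}(\deg_F y-1)\,\nu(y)\le\frac1{128}+\frac ks=\frac3{256}.$$
This gives $\mu^\top A\nu\le(l/|R|)\cdot3/256$ and proves (3).

The set $\mathcal K$ is compact and convex. By the minimax theorem, (3) yields a single $\mu^*\in\mathcal K$ with $\mu^{*\top}A\nu\le3/256$ for all $\nu\in\mathcal K$. The proof of (3), with rows and columns exchanged, yields $\nu^*\in\mathcal K$ with $\mu^{*\top}B\nu^*\le3/256$. If the families covered $E$, we would get $\mu^{*\top}E\nu^*\le6/256$. But (ii) and the mixture representation give $\mu^{*\top}E\nu^*\ge8/256$. $\square$

We now choose probabilities on $E$ so that every share behaves like a piece. Enumerate $E$ as $e_1,e_2,\dots$ and let $\tau:=(9n)^{-n}$. Give $e_i$ the weight $\tau^{2^i}$ and give all other entries weight zero. Normalizing the rows defines a conditional $P$. Let $\pi$ be its smallest positive entry, and let $\delta:=\frac12(\pi/4n)^2$.

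**Lemma 7 (shares are pieces)**
*Let $M$ be an $n\times n$ matrix of rank at most one, with entries in $[0,1]$, such that $M(x,y)\le P(y|x)+\delta$ for all $x,y$. Then*
$$F(M):=\{(x,y)\in E:\ M(x,y)\ge P(y|x)/4n\}$$
*is a piece.*

Proof: Let $(x,y')$ and $(x',y)$ belong to $F(M)$. Then
$$M(x,y)\ge M(x,y)M(x',y')=M(x,y')M(x',y)\ge(\pi/4n)^2>\delta,$$
so $(x,y)\in E$. This is the rectangle condition.

Suppose $F(M)$ contains a cycle. Split it into its two alternating halves $F_1$ and $F_2$. They are matchings with at most $n$ edges, on the same rows and the same columns. Since $M$ has rank one, $\prod_{F_1}M=\prod_{F_2}M$. On $F(M)$ the quotient $M/P$ lies in $[1/4n,\,2]$, and hence
$$(8n)^{-n}\le\frac{\prod_{F_1}P}{\prod_{F_2}P}\le(8n)^n .$$
The row normalizations cancel in this fraction. Distinct sets of powers of two have distinct sums, so the fraction equals $\tau^j$ for an integer $j\ne0$. This contradicts the choice of $\tau$. $\square$

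**Theorem 2 (lower bound)**
*For all large $n$, this conditional satisfies $h(P)\ge n-516k$. In particular, $H(n)\ge n-C\log n$ for an absolute constant $C$.*

Proof: Since $2g=2n-516k$, we must exclude an implementation with $N\le2g-1$ states. Suppose there is one. By Lemma 1, some product $T=T_1\cdots T_\ell$ of transfers satisfies $|T(y|x)-P(y|x)|\le\delta$ for all $x,y\in\mathcal X$.

Restrict its shares to $\mathcal X\times\mathcal X$. By Lemma 7, each $F_{t,z}:=F(M_{t,z})$ is a piece. On $E$ we have $T\ge P/2$, and there are at most $2n$ shares. Hence for every $t$ the pieces $F_{t,z}$, $z\in\mathcal Z$, cover $E$.

Call $z$ *wide* at time $t$ if $F_{t,z}$ has at least $k$ columns. It then has fewer than $k$ rows. At time $0$, the piece of a state $x\in\mathcal X$ is the whole row $x$ of $E$. By (i), there are $n>g$ wide states at that time. At time $\ell$, every share lies in a single column, so no state is wide.

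Consider the first time at which at most $g$ states are wide. By Lemma 2, at least $g-1$ states are still wide, so at most $N-(g-1)\le g$ states are not. The pieces of these two groups cover $E$, contradicting Lemma 6. $\square$

Theorems 1 and 2 prove (1). Since $\mathcal T_N$ is compact, the set of conditionals with $h(P)\ge n-516k$ is open. It therefore contains strictly positive conditionals too.

## 5 Implementation with finite error

The conditional of Section 4 has extremely small entries. We now show that a linear number of hidden states is needed even for an explicit conditional with equal weights, and even when a constant error is allowed.

**Theorem 3 (projective planes)**
*Let $q$ be a prime power and $n=q^2+q+1$. Identify $\mathcal X$ with the points of a projective plane of order $q$, and let $(L_x)_{x\in\mathcal X}$ be its lines. If $P(\cdot|x)$ is uniform on $L_x$, then for every $\varepsilon\ge0$*
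$$h_\varepsilon(P)\ge(1-2\varepsilon)n-9n^{7/8}.$$

Proof: Let $d:=q+1\ge\sqrt n$ and $\eta:=d^{-1/4}\le n^{-1/8}$. Let $N:=n+h_\varepsilon(P)$, which is at most $2n$ by Theorem 1. The claim is trivial if $\varepsilon\ge1/2-1/d$. Otherwise take any $\varepsilon'$ with $\varepsilon<\varepsilon'<1/2-1/d$. By Lemma 1, some product $T=T_1\cdots T_\ell$ of transfers on $N$ states has error at most $\varepsilon'$.

*Choice of the intermediate variable.* At a given time $t$, let $y_{x,z}$ be a point of $L_x$ that maximizes $b_t(\cdot|z)$, and put
$$r(x,z):=b_t\big(L_x\setminus\{y_{x,z}\}\,\big|\,z\big).$$
We say that $z$ *holds* $x$ if $r(x,z)>1/2$. In that case $b_t(L_x\setminus\{y\}|z)>1/2$ for every point $y$. Two lines meet in only one point, so $z$ holds no other input. Moreover, $b_t(\cdot|z)$ has no atom of mass above $1/2$.

At time $0$ every input is held, because $r(x,x)\ge1-1/d-\varepsilon'>1/2$. At time $\ell$ none is. By Lemma 2, the number of held inputs changes by at most one per step. We can thus fix a time $t$ at which the set $U$ of inputs that are not held has size $u:=\lceil\eta n\rceil\le2\eta n$.

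Let $S$ be the set of points $y$ with $b_t(y|z)>1/2$ for some $z$. The held inputs and the points of $S$ all require different states, so
$$N\ge n-u+|S|. \tag{4}$$

*Few overlaps.* Fix $z$ and abbreviate $b:=b_t(\cdot|z)$. Then
$$r(x,z)^2\le b(L_x)\,r(x,z)\le\sum_{y,y'\in L_x,\ y\ne y'}b(y)b(y').$$
Two distinct points lie on exactly one line, so $\sum_x r(x,z)^2\le1$. Consequently the sets
$$D_x:=\{y_{x,z}:\ z\in\mathcal Z,\ r(x,z)>\eta\}$$
satisfy $\sum_x|D_x|\le N/\eta^2$.

*A test function.* For $x\in U$, define $f_x:\mathcal Z\to[0,1]$ as follows. It is $0$ outside $L_x\setminus D_x$. On $L_x\setminus D_x$, it is $1/2$ at points of $S$ and $1$ at all other points. We claim that for every $z$,
$$\sum_yf_x(y)\,b_t(y|z)\le1/2+\eta .$$
If $r(x,z)>\eta$, then $f_x(y_{x,z})=0$, and the sum is at most $r(x,z)\le1/2$. Otherwise, $y_{x,z}$ contributes at most $1/2$ by the definition of $S$, and the other points contribute at most $\eta$.

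Since $T(\cdot|x)$ is a mixture of the $b_t(\cdot|z)$, the mean of $f_x$ under $T(\cdot|x)$ is at most $1/2+\eta$. Under $P(\cdot|x)$ it is at least $1-|D_x|/d-P(S|x)/2$. The two means differ by at most $\varepsilon'$. Averaging over $U$ gives
$$\frac1u\sum_{x\in U}P(S|x)\ge1-2\varepsilon'-2\eta-\frac{2N}{\eta^2du}\ge1-2\varepsilon'-6\eta. \tag{5}$$

*The size of $S$.* Every point lies on $d$ lines, and every pair of points on one. Using $d^2\ge n$, we get
$$\sum_x\Big(|L_x\cap S|-\frac{d|S|}n\Big)^2=d|S|+|S|(|S|-1)-\frac{d^2|S|^2}n\le dn .$$
By Cauchy–Schwarz, the left side of (5) is at most $|S|/n+\sqrt{n/(du)}\le|S|/n+\eta$. Hence $|S|\ge(1-2\varepsilon'-7\eta)n$, and (4) gives $N-n\ge(1-2\varepsilon'-9\eta)n$. Now let $\varepsilon'\to\varepsilon$. $\square$

The coefficient $1-2\varepsilon$ is the right one:

**Theorem 4 (merging sources)**
*If $n\ge2$ and $\varepsilon\le1/4$, then $h_\varepsilon(P)\le n-\lfloor2\varepsilon n\rfloor$ for every $P$.*

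Proof: Let $v:=\lfloor2\varepsilon n\rfloor\le n/2$ and $N:=2n-v\ge n+1$. We open the outputs as in Section 3, in decreasing order of the column sums $\sum_xP(y|x)$. These sums have mean one. The set $V$ of unopened outputs therefore always satisfies $\sum_xP(V|x)\le|V|$.

Whenever no state is free for the next sink, we free one by merging two sources that have not been merged before. Suppose this happens when $|V|=v-j$, where $0\le j<v$. There are then $n-j$ sources. At most $j$ merges have taken place, so at least $n-2j\ge2$ sources are unmerged.

An unmerged source $x$ carries mass only from input $x$, namely $p_x=P(V|x)$. The two unmerged sources $x,x'$ of smallest mass satisfy
$$p_x+p_{x'}\le\frac{2(v-j)}{n-2j}\le\frac{2v}n\le4\varepsilon,$$
where the middle inequality uses $2v\le n$. Transfer all mass from $x$ to $x'$, and give $x'$ the plan
$$\frac{p_xB_x+p_{x'}B_{x'}}{p_x+p_{x'}} .$$
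This changes the planned conditional only at the inputs $x$ and $x'$. At each of them, the change in total variation is at most
$$\frac{p_xp_{x'}}{p_x+p_{x'}}\le\frac{p_x+p_{x'}}4\le\varepsilon .$$
Every input takes part in at most one merge, so Lemma 4 completes the proof. $\square$

**Corollary 1 (cost of accuracy)**
*For $0\le\varepsilon\le1/4$ we have $H_\varepsilon(n)=(1-2\varepsilon+o(1))n$.*

Proof: Theorem 4 is the upper bound. By the prime number theorem, there is a prime $q$ for which $n_0:=q^2+q+1$ satisfies $n_0\le n$ and $n-n_0=o(n)$. Extend the conditional of Theorem 3 arbitrarily to $n$ inputs. An implementation of the extension with $m$ hidden states implements the original conditional with $m+n-n_0$ hidden states. $\square$

## 6 Application to quantum master equations

Korzekwa and Lostaglio [2021] asked which conditionals can be generated without hidden states by a time-dependent Lindblad equation
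$$\dot\rho=-i[\hat H,\rho]+\sum_j\Big(J_j\rho J_j^\dagger-\tfrac12\{J_j^\dagger J_j,\rho\}\Big)$$
on $\mathbb C^n$. The input $x$ is prepared as $|x\rangle$, and the output is measured in the same basis. They obtained all $2\times2$ conditionals, all deterministic maps and some further families. For time-independent generators there are obstructions [Shahbeigi et al., 2024].

We show that every conditional can be obtained when limits are allowed, as in Definition 1. The proof uses square-root amplitudes, as in Gu et al. [2012], and the description of maps between families of pure states by entrywise products of Gram matrices [Chefles et al., 2004].

**Theorem 5 (no hidden quantum states)**
*For every conditional $P$ on $n$ states and every $\gamma>0$, there is a Lindblad equation on $\mathbb C^n$, with piecewise continuous coefficients on a finite time interval, whose channel $\Phi$ satisfies*
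$$\big|\langle y|\Phi(|x\rangle\langle x|)|y\rangle-P(y|x)\big|\le\gamma\quad\text{for all }x,y.$$

Proof: Let $\Psi_{yx}:=\sqrt{P(y|x)}$. The matrix $G:=\Psi^\dagger\Psi$ is positive semidefinite with unit diagonal, and $\Psi=UG^{1/2}$ for a unitary $U$. Put
$$G_t:=(1-t)I+tG,\qquad S_t:=G_t^{1/2}.$$
Then $S_t$ is continuous on $[0,1]$ and has unit columns. For $t<1$ it is smooth and invertible.

Let $K_\kappa$ have diagonal entries $1$ and off-diagonal entries $\kappa$, and let $\circ$ denote the entrywise product. For $0<t\le t'<1$ define
$$\Phi_{t,t'}(\rho):=S_{t'}\big[K_{t/t'}\circ(S_t^{-1}\rho S_t^{-1})\big]S_{t'} .$$
This map is completely positive because $K_{t/t'}$ is positive semidefinite. It preserves the trace because $G_{t'}\circ K_{t/t'}=G_t$. Moreover, $\Phi_{t,t}$ is the identity and $\Phi_{t',t''}\Phi_{t,t'}=\Phi_{t,t''}$.

Differentiating at $t'=t$ shows that these maps are the propagators of
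$$\dot\rho=A\rho+\rho A^\dagger+\sum_xJ_x\rho J_x^\dagger,\qquad A:=\dot S_tS_t^{-1}-\frac I{2t},\quad J_x:=\frac{S_t|x\rangle\langle x|S_t^{-1}}{\sqrt t}.$$
Preservation of the trace gives $A+A^\dagger=-\sum_xJ_x^\dagger J_x$. Hence $A=-i\hat H-\frac12\sum_xJ_x^\dagger J_x$ with $\hat H$ Hermitian, and the equation has Lindblad form.

The channel $\Phi_{t,t'}$ maps the pure state $S_t|x\rangle$ to the pure state $S_{t'}|x\rangle$. We have $S_t\to I$ as $t\to0$, and channels do not increase trace distance. Therefore, as $t\to0$ and $t'\to1$, the image of $|x\rangle$ converges to the pure state $G^{1/2}|x\rangle$. A final Hamiltonian evolution applies $U$ and turns this state into $\Psi|x\rangle$, whose measurement has distribution $P(\cdot|x)$. $\square$

Together with (1), this shows that the largest number of hidden states that quantum dynamics can save is $n-\Theta(\log n)$. By Theorem 3, a linear saving persists for every fixed error below $1/2$.

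## 7 Discussion and Conclusion

We have shown that the construction of Owen et al. [2019], which nearly doubles the state space, can always be improved by about $\log_2 n$ states, and in general by no more than a constant multiple of this. Purity governs both bounds. As long as the plans of the occupied states are not pairwise pure, a master equation can simplify them at no cost in space. When the supports of the $P(Y|x)$ are evenly spread and overlap little, the process passes through a moment at which it keeps separate states for almost all inputs and almost all outputs. The lower bounds put no restriction on rates, time or dissipation, so they apply in particular to thermodynamically reversible implementations.

Two questions are left open. We have not determined the constant in front of the logarithm in (1), and we made no attempt to optimize $C$. For $1/4<\varepsilon<1/2$ we have proved the lower bound in (2), but no matching upper bound.
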